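# APPROXIMATE STATIONARITY OF ALL ACCUMULATION POINTS OF THE PERTURBED GRADIENT PROJECTION METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The generalized gradient projection method with persistent errors of size $\varepsilon$ is known to approach the $\varepsilon$-stationary set along certain subsequences. Under the same hypotheses, we bound the stationarity residual at every accumulation point. For convex problems in $\Re^n$, smooth or not, the whole sequence converges to the $C_n\varepsilon$-stationary set, where $C_n$ depends on the dimension alone. The smallest such constant is $e^{\Theta(n)}$. For nonconvex problems the bound has two further terms, and neither can be deleted. Consequences are given for weakly convex problems and for backpropagation.

KEY WORDS. gradient projection, persistent errors, approximate stationarity, backpropagation.

## 1 Introduction

Our subject is the problem

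$$\min_{x\in X} f(x):=\sum_{j=1}^K f_j(x,\alpha_*), \tag{1.1}$$

with $X\subset\Re^n$ nonempty, convex and compact. The parameter $\alpha$ ranges over a bounded set of reals. The functions $f_j(\cdot,\alpha)$ are Lipschitz with a common modulus, and Clarke regular [6], on a neighborhood of $X$. Every limit of elements of $\partial f_j(x',\alpha)$, as $x'\to x$ in $X$ and $\alpha\to\alpha_*$, is assumed to lie in $\partial f_j(x,\alpha_*)$.

With $N_X$ denoting the normal cone, put

$$G(x)=\partial f(x)+N_X(x),\qquad r(x)=\min_{g\in G(x)}\|g\|,\qquad X_{stat}(\varepsilon)=\{x\in X\mid r(x)\le\varepsilon\}.$$

The map $G$ has convex values and a closed graph. Hence the residual $r$ is lower semicontinuous, and the sets $X_{stat}(\varepsilon)$ are compact. The stationary set is $X_{stat}=X_{stat}(0)$.

Solodov and Zavriev [13] studied a parallel incremental generalized gradient projection method (GGPM) for (1.1), with errors of asymptotic size $\varepsilon$. By their main theorem, every limit value of $f(x^i)$ is attained on $X_{stat}(\varepsilon)$. Moreover, an accumulation point lies in $X_{stat}(\varepsilon)$ if its value is one of

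$$f^-=\liminf_{i\to\infty} f(x^i),\qquad f^+=\limsup_{i\to\infty} f(x^i).$$

The theorem does not bound $r$ at the other accumulation points. These need not be $\varepsilon$-stationary, even when $f$ is convex (Example 5.1).

Stationarity of all accumulation points is known when there is no persistent bias and a Sard-type condition holds [13, 3, 7, 2]. For persistent errors, the closest later results are the following.

- Nedić and Bertsekas [11] estimate objective values in the convex case.
- Tadić and Doucet [14] prove $\limsup\|\nabla f(x^i)\|=O(\varepsilon^{1/2})$ for unconstrained analytic problems, with smaller exponents under finite smoothness. Their constants depend on $f$, in particular on the Lipschitz constant of $\nabla f$.
- Bolte, Le, Moulines and Pauwels [5] bound the limiting distance to the stationary set by a power of $\varepsilon$, for nonsmooth semialgebraic $f$.

In a nonsmooth or constrained problem, neither values nor distances control $r$, which can be of order one arbitrarily near a minimizer. To our knowledge, no bound on $r$ that covers all accumulation points and vanishes with $\varepsilon$ was available for general nonsmooth convex problems.

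For $\ell>0$, define the ***convexity defect*** $\sigma(\ell)$ as the least $\sigma\ge0$ such that

$$\langle g,x'-x\rangle\le f(x')-f(x)+\sigma\|x'-x\| \tag{1.2}$$

for all $x,x'\in X$ with $\|x'-x\|\le\ell$ and all $g\in\partial f(x)$. This is a modulus of approximate convexity in the sense of [12]. It is finite because $f$ is Lipschitz, and (1.2) extends to all $g\in G(x)$. With no hypothesis beyond those of [13], we prove that every accumulation point $\bar x$ satisfies

$$r(\bar x)\le C_n\left(\varepsilon+\sigma(\ell)+\frac{f^+-f(\bar x)}{\ell}\right)\quad\forall \ell>0,\qquad C_n:=401\cdot32^n .$$

For convex $f$ this gives $r(\bar x)\le C_n\varepsilon$. No Lipschitz constant, diameter or growth condition enters that estimate.

Section 2 develops the tool on which the analysis rests, and Section 3 proves the main theorem. Section 4 specializes it to convex and weakly convex problems. Section 5 shows that exponential growth of $C_n$ is unavoidable and that the two nonconvex terms are needed. Section 6 treats backpropagation, and Section 7 concludes.

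As to notation, $\|\cdot\|$ is the Euclidean norm, $B$ is the closed unit ball, and $P_X$ is the projection onto $X$. A bounded sequence *converges to a set* if all its accumulation points lie in that set.

## 2 A Speed Estimate for Curves

This section bounds the speed of a curve that satisfies an approximate subgradient inequality. Each doubling of the mean speed produces a new direction, and these directions are too well separated for $\Re^n$ to contain many of them. Bounds depending only on the dimension are classical for the *length* of unperturbed descent curves [10].

The counting step uses the polynomial method for spherical codes [8].

**Lemma 2.1** *Let $\kappa_j=2^{-j}/200$ and $\xi_j=\kappa_j+\sqrt{2\kappa_j}$. There are no vectors $u_0,\dots,u_{5n}\in\Re^n$ such that*

$$1-\kappa_j\le\|u_j\|\le1\quad\text{for all } j,\qquad \langle u_j,u_k\rangle\le 2^{k-j}+\xi_j\quad\text{for } j>k .$$

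**Proof.** Suppose there are. Put $c_{jk}=\langle u_j,u_k\rangle$ and $P(c)=c^2+c$. The matrix $(c_{jk})$ is positive semidefinite, has rank at most $n$, and has trace at least $5n+1-2\sum_j\kappa_j\ge5n+0.98$. Also, $\sum_{j,k}c_{jk}=\|\sum_ju_j\|^2\ge0$. Thus

$$\sum_{j,k}P(c_{jk})\ge\sum_{j,k}c_{jk}^2\ge\frac{(5n+0.98)^2}{n}>25n+9.8 .$$

Let $b\in[0,1]$, $\xi\ge0$ and $-1\le c\le\min\{1,b+\xi\}$. Then $P(c)\le P(b)+3\xi$, since $P\le P(b)$ on $[-1,b]$ and $P'\le3$ on $[b,1]$. Furthermore,

$$\sum_{k\in\mathbb Z}P(2^{-|k|})=\frac{14}{3},\qquad \sum_{j\ge0} j\xi_j=\frac1{100}+\frac{4+3\sqrt2}{10}<0.85 .$$

Therefore

$$\sum_{j,k}P(c_{jk})\le\frac{14}{3}(5n+1)+6\sum_j j\xi_j<24n+9.8,$$

a contradiction. ∎

For a Lipschitz curve $y:[0,T]\to\Re^n$ with $y(0)=0$, define its length, energy and mean speed by

$$S(t)=\int_0^t\|y'\|,\qquad E(t)=\int_0^t\|y'\|^2,\qquad m(t)=\sqrt{E(t)/t}.$$

The Cauchy–Schwarz inequality gives $\|y(t)\|\le S(t)\le t\,m(t)$.

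**Theorem 2.1** *Let $\kappa\ge0$. Suppose that for almost every $t\in[0,T]$,*

$$\langle y'(t),y(s)-y(t)\rangle\le E(s)-E(t)+\kappa|S(s)-S(t)|\qquad\forall s\in[0,T]. \tag{2.1}$$

*Then*

$$\sup_{0<t\le T}m(t)\le32^n\max\{m(T),200\kappa\}.$$

**Proof.** Let $Z$ be the null set of $t\in(0,T)$ at which $y'(t)$ does not exist, or $E'(t)=\|y'(t)\|^2$ fails, or (2.1) fails. Since $m^2$ is locally Lipschitz on $(0,T]$, the set $m^2(Z)$ is null, and so is $m(Z)$.

If the assertion is false, we can choose $R>\max\{m(T),200\kappa\}$ so that the numbers

$$R_k=2^kR,\qquad k=0,\dots,5n,$$

are all less than $\sup m$ and lie outside $m(Z)$. Note that $\kappa/R_k\le\kappa_k$.

Let $t_k$ be the largest $t\in(0,T]$ with $m(t)\ge R_k$. Then $m(t_k)=R_k$, so $t_k\notin Z$, and $T>t_0>t_1>\cdots>t_{5n}$. The function $E(t)-tR_k^2$ vanishes at $t_k$ and is negative on $(t_k,T]$. Hence $\|y'(t_k)\|\le R_k$. It follows that the vectors

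$$p_k=\frac{y'(t_k)}{R_k},\qquad u_k=\frac{y(t_k)}{t_kR_k}$$

belong to $B$.

Taking $t=t_k$ and $s=0$ in (2.1) gives $\langle y'(t_k),y(t_k)\rangle\ge t_kR_k^2-\kappa t_kR_k$. Thus $\langle p_k,u_k\rangle\ge1-\kappa_k$, and consequently

$$\|u_k\|\ge1-\kappa_k,\qquad\|p_k-u_k\|\le\sqrt{2\kappa_k}. \tag{2.2}$$

Now let $j>k$, and take $t=t_j$ and $s=t_k$ in (2.1). Since $\langle y'(t_j),y(t_j)\rangle\le t_jR_j^2=E(t_j)$, we get

$$\langle y'(t_j),y(t_k)\rangle\le E(t_k)+\kappa S(t_k)\le t_kR_k(R_k+\kappa).$$

Division by $R_jt_kR_k$ yields $\langle p_j,u_k\rangle\le2^{k-j}+\kappa_j$. By (2.2), $\langle u_j,u_k\rangle\le2^{k-j}+\xi_j$. This contradicts Lemma 2.1. ∎

## 3 Convergence of the Whole Sequence Generated by the Perturbed Parallel Method

We recall the method of [13], writing its versions with and without momentum as one algorithm. The indices $1,\dots,K$ are partitioned into ordered lists $J_1,\dots,J_p$, one for each processor, and $s$ is a fixed positive integer.

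**Algorithm 3.1** ***(Parallel GGPM)*** *Choose $x^0\in X$. Iteration $i$ has two stages.*

*(i) Parallelization. Processor $l$ sets $z=x^i$ and, for each $j\in J_l$ in turn, performs*

$$z\leftarrow P_X\big(z-\eta_i(g+\delta_j(z,\alpha_i,i))\big),\qquad g\in\partial f_j(z,\alpha_i).$$

*Its final point is $z_l^i$.*

*(ii) Synchronization.*

$$x^{i+1}=P_X\Big(x^i+\sum_{l=1}^p(z^i_l-x^i)+\beta_i(x^i-x^{\max\{i-s,0\}})\Big).$$

As in [13], the errors $\delta_j$ are uniformly bounded, $\alpha_i\to\alpha_*$, and

$$\eta_i>0,\qquad\eta_i\to0,\qquad\sum_i\eta_i=\infty. \tag{3.1}$$

Either $\beta_i\equiv0$, or else $0\le\beta_i\to0$ and $\sup_i\eta_{i-1}/\eta_i<\infty$. The asymptotic level of the errors is

$$\varepsilon(x)=\limsup_{z_j(\in X)\to x,\ i\to\infty}\Big\|\sum_{j=1}^K\delta_j(z_j,\alpha_i,i)\Big\|,\qquad \bar\varepsilon=\sup_{x\in X}\varepsilon(x).$$

Let $\Omega$ be the set of accumulation points of $\{x^i\}$. We shall use the following part of the known result.

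**Theorem 3.1** [13, Theorems 3.1 and 3.2] *Every limit point of $\{f(x^i)\}$ equals $f(x)$ for some $x\in\Omega$ with $r(x)\le\varepsilon(x)$. Every $x\in\Omega$ with $f(x)\in\{f^-,f^+\}$ satisfies $r(x)\le\varepsilon(x)$.*

To reach the remaining points of $\Omega$, we follow the iterates backwards in time. The next lemma combines inclusion (3.8) of [13] with the standard invariance of limit sets [3].

**Lemma 3.1** *For every $\bar x\in\Omega$ there is a Lipschitz curve $z:[0,\infty)\to\Omega$ with $z(0)=\bar x$ and $z'(t)\in G(z(t))+\bar\varepsilon B$ for almost every $t$.*

**Proof.** For $x\in X$ and $x^+=P_X(x-q)$, we have $\|x^+-x\|\le\|q\|$ and $x^+=x-q-h$, where $h\in N_X(x^+)$ and $\|h\|\le\|q\|$.

Put $d^i=(x^i-x^{i+1})/\eta_i$, and let $M$ bound the perturbed generalized gradients. For some constant $c$ and all $i\ge s$,

$$\|d^i\|\le KM+c\beta_i\max_{i-s\le k<i}\|d^k\|.$$

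Since $\beta_i\to0$, the sequence $\{d^i\}$ is bounded, and the momentum term is $o(\eta_i)$.

Up to $o(1)$, therefore, $d^i$ is the sum of $K$ generalized gradients, $K$ errors and $K+1$ bounded normal vectors, all taken at points within $O(\eta_i)$ of $x^i$. Regularity gives $\sum_j\partial f_j(x,\alpha_*)=\partial f(x)$. Hence, along any subsequence with $x^i\to x$, every limit point of $d^i$ lies in $G(x)+\bar\varepsilon B$. It follows that for each $x\in X$ and $\gamma>0$,

$$d^i\in G(x)+(\bar\varepsilon+\gamma)B\quad\text{whenever $i$ is large enough and $x^i$ is close enough to $x$.} \tag{3.2}$$

Let $\tau_i=\eta_0+\dots+\eta_{i-1}$, and let $x(\cdot)$ be the piecewise affine curve with $x(\tau_i)=x^i$. Choose $x^{i_k}\to\bar x$ and put $z_k(t)=x(\max\{\tau_{i_k}-t,0\})$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a Lipschitz curve $z$ with $z(0)=\bar x$. Its values lie in $\Omega$, because $\|x^{i+1}-x^i\|\to0$.

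Fix $\gamma>0$ and a time $t$ at which $z$ is differentiable. For small $h>0$ and large $k$, the quotient $(z_k(t+h)-z_k(t))/h$ is a convex combination of vectors $d^i$ to which (3.2) applies with $x=z(t)$. The set in (3.2) is closed and convex. Letting $k\to\infty$, then $h\to0$, then $\gamma\to0$ completes the proof. ∎

Let $\Delta(\varepsilon)$ be the greatest length of an interval contained in the compact set $f(X_{stat}(\varepsilon))$. We can now prove the principal result.

**Theorem 3.2** *Let $\{x^i\}$ be generated by Algorithm 3.1, and let $C_n=401\cdot32^n$. Then*

$$r(\bar x)\le C_n\left(\bar\varepsilon+\sigma(\ell)+\frac{f^+-f(\bar x)}{\ell}\right)\qquad\forall\bar x\in\Omega,\ \ \forall\ell>0. \tag{3.3}$$

*Moreover, $f^+-f^-\le\Delta(\bar\varepsilon)$. Hence the whole sequence converges to $X_{stat}(R(\bar\varepsilon))$, where*

$$R(\varepsilon)=C_n\Big(\varepsilon+\inf_{\ell>0}\big\{\sigma(\ell)+\Delta(\varepsilon)/\ell\big\}\Big).$$

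**Proof.** Take $z$ from Lemma 3.1, and put

$$y(t)=z(t)-\bar x,\qquad F(t)=f(z(t))-f(\bar x),\qquad\omega=\bar\varepsilon+\sigma(\ell),\qquad D=f^+-f(\bar x).$$

Since $z$ stays in $\Omega$, we have $F\le D$. Define $S$, $E$ and $m$ from $y$ as in Section 2, and consider any $T>0$ with $S(T)\le\ell$.

For almost every $t\in(0,T)$, both $y$ and $F$ are differentiable at $t$, and $y'(t)$ is within $\bar\varepsilon$ of $G(z(t))$. For such $t$, (1.2) gives

$$\langle y'(t),y(s)-y(t)\rangle\le F(s)-F(t)+\omega\|y(s)-y(t)\|\qquad\forall s\in[0,T]. \tag{3.4}$$

Divide by $|s-t|$ and let $s\to t$ from each side. This yields

$$\big|F'(t)-\|y'(t)\|^2\big|\le\omega\|y'(t)\|.$$

Integrating, we obtain for all $s,t\in[0,T]$

$$|F(s)-F(t)-E(s)+E(t)|\le\omega|S(s)-S(t)|. \tag{3.5}$$

By (3.4) and (3.5), condition (2.1) holds with $\kappa=2\omega$. Theorem 2.1 then gives

$$\limsup_{t\downarrow0}m(t)\le32^n\max\{m(T),400\,\omega\}. \tag{3.6}$$

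It remains to choose $T$. From (3.5) we have $E(T)\le D+\omega\ell$.

- If $S$ attains the value $\ell$, take $T$ with $S(T)=\ell$. Then $\ell\,m(T)\le Tm(T)^2=E(T)$, so $m(T)\le\omega+D/\ell$.
- If $S$ never attains $\ell$, every $T$ is allowed, and $m(T)^2\le(D+\omega\ell)/T\to0$ as $T\to\infty$.

In both cases (3.6) yields $\limsup_{t\downarrow0}m(t)\le32^n(400\,\omega+D/\ell)$.

Finally, $r(z(t))\le\|y'(t)\|+\bar\varepsilon$ almost everywhere. By lower semicontinuity of $r$,

$$r(\bar x)\le\liminf_{t\downarrow0}\frac1t\int_0^tr(z(s))\,ds\le\bar\varepsilon+\limsup_{t\downarrow0}m(t)\le32^n(401\,\omega+D/\ell).$$

This proves (3.3).

Since $f(x^{i+1})-f(x^i)\to0$, the limit points of $\{f(x^i)\}$ fill $[f^-,f^+]$. By Theorem 3.1, this interval lies in $f(X_{stat}(\bar\varepsilon))$. The remaining assertions follow. ∎

**Remark 3.1.** In the proof of (3.3), regularity was used only for the sum rule. For $K=1$, (3.3) therefore holds for every Lipschitz function. Also, $n$ may be replaced by the dimension of any affine subspace of positive dimension that contains $\Omega$.

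## 4 Convex and Weakly Convex Problems

We call $f$ *$\mu$-weakly convex* if $f+\frac\mu2\|\cdot\|^2$ is convex on $X$. The hypotheses below concern only the sum $f$, so the individual $f_j$ need not satisfy them.

**Theorem 4.1** *Let $\{x^i\}$ be generated by Algorithm 3.1.*

1. *If $f$ is convex on $X$, then $\{x^i\}$ converges to $X_{stat}(C_n\bar\varepsilon)$.*
2. *If $f$ is $\mu$-weakly convex, then every $\bar x\in\Omega$ satisfies*
$$r(\bar x)\le C_n\Big(\bar\varepsilon+\sqrt{2\mu(f^+-f^-)}\Big)\le C_n\Big(\bar\varepsilon+\sqrt{2\mu\Delta(\bar\varepsilon)}\Big). \tag{4.1}$$
3. *If $\sigma(\ell)\to0$ as $\ell\to0$, and $f(X_{stat})$ is nowhere dense, then $R(\varepsilon)\to0$ as $\varepsilon\to0$.*

**Proof.** Let $f$ be $\mu$-weakly convex, $x,x'\in X$ and $g\in\partial f(x)$. By regularity,

$$\langle g,x'-x\rangle\le f'(x;x'-x)\le f(x')-f(x)+\tfrac\mu2\|x'-x\|^2.$$

So $\sigma(\ell)\le\mu\ell/2$. Taking the infimum over $\ell$ in (3.3) proves assertion 2, and the case $\mu=0$ is assertion 1.

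As $\varepsilon\downarrow0$, the compact sets $f(X_{stat}(\varepsilon))$ decrease to $f(X_{stat})$. If each contained an interval of one fixed positive length, so would their intersection. Under the hypothesis of assertion 3, therefore, $\Delta(\varepsilon)\to0$. Thus $\limsup_{\varepsilon\to0} R(\varepsilon)\le C_n\sigma(\ell)$ for every $\ell$, and assertion 3 follows. ∎

Assertion 1 is a backward stability property. Each accumulation point is an exact minimizer over $X$ of $f-\langle q,\cdot\rangle$, for some $q$ with $\|q\|\le C_n\bar\varepsilon$. The condition on $\sigma$ in assertion 3 holds, for example, when $f$ is a finite convex function composed with a $C^1$ map.

The next corollary carries the gradient estimate of [14, Theorem 2.1(iii)] over to nonsmooth constrained problems, in the present deterministic setting. It uses the following form of the Łojasiewicz inequality [4, Theorem 3.1]. Let $\phi$ be subanalytic, with closed domain, and continuous on that domain. Then each critical point $a$ has a neighborhood on which

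$$|\phi(x)-\phi(a)|^\theta\le c\|g\|$$

for all $x$ with $\phi(x)\ne\phi(a)$ and all limiting subgradients $g$ at $x$. Here $c>0$ and $\theta\in[0,1)$ depend on $a$.

**Corollary 4.1** *Let $f$ be weakly convex, and let its restriction to $X$ be subanalytic. Then $R(\varepsilon)=O(\varepsilon^{1/(2\theta)})$ as $\varepsilon\to0$, for some $\theta\in[1/2,1)$. In particular, $R(\varepsilon)=o(\varepsilon^{1/2})$.*

**Proof.** Let $\phi=f$ on $X$ and $\phi=+\infty$ elsewhere. By weak convexity, the elements of $G(x)$ are Fréchet subgradients of $\phi$. Hence the compact set $X_{stat}$ is covered by finitely many open sets, on each of which $|f(x)-f(a)|^\theta\le c\,r(x)$ for some $a\in X_{stat}$. We may take a common $c$ and a common $\theta\in[1/2,1)$.

For small $\varepsilon$, these sets also cover $X_{stat}(\varepsilon)$. Therefore $\Delta(\varepsilon)=O(\varepsilon^{1/\theta})$. Since $R(\varepsilon)\le C_n(\varepsilon+\sqrt{2\mu\Delta(\varepsilon)})$, the claim follows. ∎

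## 5 Sharpness of the Estimates

Throughout this section $K=p=1$ and $\beta_i\equiv0$, and the stepsizes are any sequence satisfying (3.1). An ***$\varepsilon$-loop*** is a closed curve in $X$ made of finitely many $C^1$ arcs, each defined on a compact time interval, along which

$$\operatorname{dist}(-\dot x(t),\partial f(x(t)))\le\varepsilon.$$

**Lemma 5.1** *Every $\varepsilon$-loop is the set $\Omega$ of some run of Algorithm 3.1 with $\bar\varepsilon\le\varepsilon$.*

**Proof.** Go through the arcs cyclically. To an arc of duration $T$, assign the shortest block of the next unused indices whose stepsizes have sum $T'\ge T$. Place the iterates on the arc at time increments $\eta_iT/T'$.

Let $g^i\in\partial f(x^i)$ be nearest to $-\dot x$ at the corresponding time, and set

$$\delta_1(\cdot,\cdot,i)\equiv(x^i-x^{i+1})/\eta_i-g^i.$$

This defines a run of the algorithm. Since $T/T'\to1$ and $\dot x$ is uniformly continuous on each arc, $\bar\varepsilon\le\varepsilon$. Since $\eta_i\to0$, the accumulation points fill the loop. ∎

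**Example 5.1.** Let $f(x)=|x_1|+|x_2|$ on $[-2,2]^2$. Visit $(0,0)$, $(1,0)$, $(0.5,0.05)$ and $(0,0)$ in turn, with velocities $(0.1,0)$, $(-1,0.1)$ and $(-1,-0.1)$. This is a $1.1$-loop, and $r(0.5,0.05)=\sqrt2$. So an accumulation point can lie outside $X_{stat}(\bar\varepsilon)$.

To obtain exponential amplification, we construct a support function whose gradient is radial, and grows in length, along a continuous curve of directions. The same phenomenon underlies Kuiper's convex bodies with an interval of lengths of double normals [9]. The first step of the next proof is an explicit case of Assouad's snowflake embedding [1].

Fix $n\ge2$, and put

$$d=n-1,\qquad N=\max\{0,\lfloor d/13\rfloor-1\},\qquad A_n=e^{N/36}.$$

Since $N\ge n/13-2$, we have $A_n\ge0.9\,e^{n/468}$.

**Lemma 5.2** *There is a continuous curve $u$ from $[0,N]$ to the unit sphere of $\Re^d$ such that $\langle u(s),u(t)\rangle<e^{-|s-t|/36}$ for $s\ne t$.*

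**Proof.** The case $N=0$ is trivial. Otherwise, define $W=(W_0,\dots,W_5):\Re\to\mathbb C^6=\Re^{12}$ by

$$W_k(t)=\sum_{j\ge0,\ j\equiv k\ (\mathrm{mod}\ 6)}2^{-j/2}\exp(\mathrm i\,2^jt).$$

This map is continuous, and $\|W\|^2<2(8/7)^2<3$.

Let $0<\tau=|s-t|\le2$. Choose $j\ge0$ with $2\pi/3\le2^j\tau<4\pi/3$, and let $k\equiv j \pmod 6$. In $W_k(s)-W_k(t)$, the term of index $j$ has modulus at least $\sqrt3\,2^{-j/2}$. The later terms contribute at most $\frac27 2^{-j/2}$, and the earlier ones at most $\frac{4\pi}{21}2^{-j/2}$. Hence

$$\|W(s)-W(t)\|^2\ge0.84^2\,2^{-j}\ge0.84^2\,\frac{3\tau}{4\pi}\ge\frac\tau6 .$$

The unit vectors $\zeta=(W/\sqrt3,\sqrt{1-\|W\|^2/3})\in\Re^{13}$ therefore satisfy $\langle\zeta(s),\zeta(t)\rangle\le1-\tau/36$.

For $k=0,\dots,N$, let $\chi_k(t)=\cos(\pi(t-k)/2)$ if $|t-k|\le1$, and $\chi_k(t)=0$ otherwise. For $t\in[0,N]$, the vector $\chi(t)\in\Re^{N+1}$ is nonnegative and has norm one. Set

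$$u(t)=\chi(t)\otimes\zeta(t)\in\Re^{13(N+1)}\subset\Re^d.$$

If $|s-t|\ge2$, then $\langle u(s),u(t)\rangle=0$. Otherwise $\langle u(s),u(t)\rangle\le1-\tau/36<e^{-\tau/36}$. ∎

Put $a=u(0)$ and

$$h(x)=\max\Big\{0,\ \max_{0\le t\le N}e^{t/36}\langle u(t),x\rangle\Big\},\qquad x\in\Re^d.$$

This function is convex, positively homogeneous and $A_n$-Lipschitz, and $\partial h(0)$ contains the segment $[0,a]$. By Lemma 5.2, $e^{t/36}\langle u(t),u(s)\rangle<e^{s/36}$ for $t\ne s$. Thus

$$\partial h(\rho u(s))=\{e^{s/36}u(s)\}\qquad\forall\rho>0. \tag{5.1}$$

**Lemma 5.3** *Let $\rho_0,\gamma>0$. Let $\varphi\in C^1[0,\infty)$ satisfy $\varphi'(0)=0$ and $\varphi'\ge-1$ on $[0,\rho_0]$, and put $H(x)=h(x)+\varphi(\|x\|)$. There is a piecewise $C^1$ curve from $\rho_0a$ to $0$ along which*

$$\operatorname{dist}(-\dot x,\partial H(x))\le3\gamma,\qquad\|x\|\le\rho_0,\qquad h(x)\le\rho_0.$$

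*Moreover, $\operatorname{dist}(0,\partial H(x))\to A_n$ as $x\ne0$ tends to $0$ along the curve.*

**Proof.** Let $w$ be a sufficiently fine piecewise geodesic interpolation of $u$ on the sphere, with the same endpoints. By (5.1), compactness, and upper semicontinuity of $\partial h$,

$$\partial h(w(t))\subset e^{t/36}w(t)+\gamma B\qquad\forall t\in[0,N].$$

Let $\Lambda$ be a Lipschitz constant of $w$. For small $\nu>0$, put

$$t(\rho)=\min\{N,\nu\log(\rho_0/\rho)\},\qquad x=\rho\,w(t(\rho)).$$

Let $\rho$ decrease from $\rho_0$ to $0$ at the rate

$$-\dot\rho=e^{t(\rho)/36}+\varphi'(\rho)+\gamma .$$

This rate is continuous on $[0,\rho_0]$, at least $\gamma$, and bounded independently of $\nu$. So the curve is piecewise $C^1$ and has finite duration.

We have $\|\dot x-\dot\rho w\|\le\nu\Lambda|\dot\rho|$, and $\partial H(x)=\partial h(w)+\varphi'(\rho)w$ for $\rho>0$. Hence, for small $\nu$,

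$$\operatorname{dist}(-\dot x,\partial H(x))\le2\gamma+\nu\Lambda|\dot\rho|\le3\gamma.$$

The bound persists at $\rho=0$ because $\partial H$ has a closed graph. If also $\nu A_n\Lambda\le1$, then

$$h(x)\le\rho_0e^{-t/\nu}(1+A_n\Lambda t)\le\rho_0.$$

For small $\rho>0$ we have $t(\rho)=N$, so $\partial H(x)=\{(A_n+\varphi'(\rho))u(N)\}$ by (5.1). This gives the last assertion. ∎

**Theorem 5.1** *Let $n\ge2$ and $0<b\le1/20$. In each of the following situations there are a problem in $\Re^n$ and a run of Algorithm 3.1 with $\sup_\Omega r\ge A_n\ge0.9\,e^{n/468}$.*

1. *The function $f$ is convex, and $\bar\varepsilon\le2$.*
2. *The function $f$ is $2$-weakly convex, $\bar\varepsilon\le5b$, and $f^+-f^-\le3/2$.*
3. *The function $f$ is regular, $\sigma(\cdot)\le3$, $\bar\varepsilon\le21b$, and $f^+-f^-\le7b^2$. Here $f$ and $X$ do not depend on $b$, and $X_{stat}=\{0\}$. For $n=2$ they are semialgebraic.*

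**Proof.** Write points of $\Re^n$ as $(x,v)\in\Re^d\times\Re$. In each case $X$ is the product of a ball and an interval. We construct a loop containing the curve of Lemma 5.3, with $v$ held fixed and $x$ interior to the ball. On that curve $r\ge\operatorname{dist}(0,\partial H(x))$, so Lemma 5.1 gives $\sup_\Omega r\ge A_n$.

*Case 1.* Take $f=h(x)$ on $2B\times[-1,1]$, and keep $v=0$. Move from $0$ to $a$ at unit speed, which needs error at most $2$. Return by Lemma 5.3 with $\varphi=0$, $\rho_0=1$ and $\gamma=1/2$.

*Case 2.* On $2B\times[0,1/b]$ take

$$f(x,v)=h(x)-(1-bv)\langle a,x\rangle-\tfrac12bv\|x\|^2 .$$

The Hessian of the smooth part has norm at most $1+3b\le2$. Also, $|\partial f/\partial v|\le3b/2$ for $\|x\|\le1$.

Travel at speed $b$ along the segments

$$(0,1/b)\to(0,0)\to(a,0)\to(a,1/b).$$

At each of their points, $f$ has a generalized gradient with zero $x$-component, and $0\le f\le1/2$. Close the loop at $v=1/b$ by Lemma 5.3, with $\varphi(\rho)=-\rho^2/2$, $\rho_0=1$ and $\gamma=b$. On this last part $-1/2\le f\le1$. The result is a $5b$-loop.

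*Case 3.* On $B\times[-1/20,1/20]$ take $f=h+\psi$, where

$$\psi(x,v)=Q+4v^4/Q,\qquad Q=\sqrt{\|x\|^2+v^4},\qquad\psi(0,0)=0.$$

Away from the origin, $\psi$ is smooth and depends on $x$ only through $\rho=\|x\|$. With $c=\rho/Q\in[0,1]$,

$$\frac{\partial\psi}{\partial\rho}=4c^3-3c\in[-1,1],\qquad\frac{\partial\psi}{\partial v}=\frac{v^3}{Q}(10+8c^2),\qquad\Big|\frac{\partial\psi}{\partial v}\Big|\le18|v|.$$

In addition, $0\le\psi-\|x\|\le5v^2$. Thus $\psi$ is locally Lipschitz, $\partial\psi(0)\subset B\times\{0\}$, and $\psi'(0;(x,v))=\|x\|$. It follows that $\psi$ is regular, and hence so is $f$. Since $h$ is convex and the generalized gradients of $\psi$ on $X$ have norm less than $3/2$, we get $\sigma(\cdot)\le3$.

If $v\ne0$, the last component of every element of $G(x,v)$ is nonzero. If $v=0$ and $x\ne0$, every element has positive inner product with $(x,0)$. So $X_{stat}=\{0\}$.

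Travel at speed $b$ from $(0,b)$ straight to the origin, and then along the parabola $x=v^2a/\sqrt3$, $0\le v\le b$. On the parabola $c=1/2$, so $\nabla_x\psi=-a$ cancels the gradient of $h$. On both arcs, therefore, $f$ has a generalized gradient with zero $x$-component and norm at most $18b$.

Close the loop at $v=b$ by Lemma 5.3, with $\varphi(\rho)=\psi(\rho a,b)$, $\rho_0=b^2/\sqrt3$ and $\gamma=b$. This is a $21b$-loop, on which $0\le f\le2\rho_0+5b^2\le7b^2$. For $n=2$ we may take $h(x)=\max\{0,x\}$, so the problem is semialgebraic. ∎

**Corollary 5.1** *For $n\ge2$, the smallest constant that can replace $C_n$ in Theorem 3.2, or in assertion 1 of Theorem 4.1, lies between $0.45\,e^{n/468}$ and $401\cdot32^n$.*

Letting $b\to0$ in Case 2 shows that the last term of (3.3) cannot be deleted. It also shows that the factor multiplying $\sqrt{2\mu(f^+-f^-)}$ in (4.1) must be exponential in $n$.

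Case 3 shows that the factor multiplying $\sigma$ in (3.3) must be exponential as well. It also shows that assertion 3 of Theorem 4.1 fails without its condition on $\sigma$, even for a regular semialgebraic function in the plane. In that example $\Omega$ shrinks to the unique stationary point as $b\to0$, while $\sup_\Omega r\ge1$.

## 6 Backpropagation With Noisy Data

Let $e_j(x,\alpha)$ be the squared error of a sigmoid network on the $j$-th training sample. Here $x$ collects the weights and thresholds, and $\alpha$ is the smoothing parameter. Let $X$ be a compact box, let $\lambda\ge0$, and put

$$f_j(x,\alpha)=e_j(x,\alpha)+\frac\lambda K\|x\|_1 .$$

Algorithm 3.1 is then serial or parallel backpropagation, with optional momentum and an optional sparsity penalty.

The discussion in [13, Section 5] asserts approximate stationarity of all accumulation points of noisy backpropagation. Theorem 3.1 alone supplies this only at the values $f^-$ and $f^+$. Here $f$ is an analytic function plus a polyhedral convex one, so Corollary 4.1 applies. Every accumulation point therefore has residual $O(\bar\varepsilon^{1/(2\theta)})$, with $\theta\in[1/2,1)$. The bound is uniform over starting points, admissible stepsizes and error sequences. It includes points where weights vanish or bounds are active.

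## 7 Concluding Remarks

Under the hypotheses of Solodov and Zavriev, we have obtained an explicit level of approximate stationarity for the whole sequence of perturbed GGPM iterates. For convex problems this level is proportional to the error, and the optimal factor is $e^{\Theta(n)}$. For nonconvex problems, the convexity defect and the oscillation of the objective values both have to enter. The bases of the exponentials in Corollary 5.1 are far apart, and the exact growth rate is not determined here.
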